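\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{update}{Update}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\softmax}{\mathrm{softmax}}

\title{The Role of Group Baselines in Deep Policy Gradient Optimization:\\
Global Convergence at Any Depth, Width and Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
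\maketitle

\begin{abstract}
On-policy stochastic policy gradient is known to converge almost surely to an optimal policy for tabular and certain linear parameterizations. We prove such a result for deep networks, using the \emph{group baseline}, which compares each reward with the others in its batch. In a one-state problem with deterministic rewards, unmodified REINFORCE with this baseline converges almost surely to the optimal value for \textbf{every ReLU network, every initialization and every constant learning rate} $\eta$. If the optimal action is unique, the regret is almost surely at most $(1+o(1))\log T/\eta$. The proof uses only that the last hidden layer is nonnegative, so the hidden layers may even be updated adversarially. Convergence and logarithmic regret extend to GRPO advantages with Adam, to noisy rewards when the features or the output step are normalized, and to finite-horizon MDPs with shared bounded features and one output layer per state. No true values, explicit exploration or exploratory initial distribution are used. Variance does not explain the result: on the same network, an unbiased estimator without a baseline can fail while having smaller covariance at every parameter.
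\end{abstract}

\section{Introduction}

Policy gradient (PG) methods \cite{reinforce} learn from actions drawn by the policy being trained. An update that makes a good action unlikely also removes the data that could correct the mistake. Whether such a method reaches an optimal policy is therefore a question about exploration as well as optimization.

Baselines can decide this question. Natural policy gradient (NPG) can commit to a sub-optimal action when its baseline is too low \cite{chung,mei21}. Mei et al.\ \cite{mei22} showed that the state value baseline restores almost sure global convergence, and traced this to less aggressive updates. Their policy is tabular, their baseline is the true value, and under reward noise their learning rate depends on the true mean rewards. They ask what an estimated baseline would do, and suggest baselines as a route to exploration without uncertainty estimates. That route is most valuable for neural policies, where such estimates are hard to obtain.

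Later work has not reached this case. For tabular policies, plain stochastic PG converges with no baseline at all \cite{mei23}, at any constant learning rate, in bandits \cite{mei24} and finite-horizon MDPs \cite{robertson}. Oracle baselines then change the path but not the limit \cite{liu}. Fixed linear features can be handled under ordering conditions \cite{lin}. Global guarantees for neural policies have relied on very wide networks, in the tangent kernel \cite{wang} or mean-field \cite{agazzi} regime. The group baseline \cite{kool}, which underlies RLOO and GRPO \cite{ahmadian,shao}, has mainly been analyzed as a way to estimate the gradient accurately \cite{zhou}.

We show that the group baseline yields global convergence for networks of any finite size. \emph{First}, we prove almost sure convergence with logarithmic regret in one-state MDPs, at any constant learning rate. No smoothness is assumed, and the value need not increase in expectation. The proof rests on two findings. \textbf{(i)} With nonnegative features, a correctly ordered comparison of two actions is never undone by later changes of the features. \textbf{(ii)} Almost surely, an optimal action takes part in all but finitely many updates. \emph{Next}, we extend the result to Adam and to finite-horizon MDPs with Monte Carlo returns. \emph{Finally}, we show that neither low variance nor low aggressiveness suffices for neural policies. To our knowledge, this is the first almost sure global convergence theorem for unmodified constant-step PG with a deep network of arbitrary width.

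Several of our tools are borrowed. The split of a parameter into progress and noise, and the use of the conditional Borel--Cantelli lemma, follow \cite{mei22}. Induction from the worst action upward appears in \cite{mei24}, and backward induction over the horizon in \cite{robertson}. Finding (i) is in the spirit of the perceptron argument \cite{novikoff}.

Section~\ref{sec:main} states the convergence results. Section~\ref{sec:understand} examines the mechanism and the assumptions, and Section~\ref{sec:conclusion} concludes. The appendix contains the remaining proofs.

\section{On-policy Stochastic Policy Gradient with Neural Policies}
\label{sec:main}

Consider a one-state MDP with actions $[K]$, rewards in $[-R_{\max},R_{\max}]$, and mean rewards $r(a)$ that are not all equal. Rewards are \emph{deterministic} if action $a$ always pays $r(a)$. Let $\cA^*$ be the set of optimal actions and $K^*=|\cA^*|$. Let $\Delta(a)=\max_{a'}r(a')-r(a)$, and let $\Delta_{\min}$ be the smallest nonzero difference between two means.

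The policy is a network with an affine output layer,
\begin{equation}
\pi_\theta=\softmax(f_\theta),\qquad f_\theta=W\phi(v),\qquad \phi(v)=(1,h(v))\in\R^{m+1},\qquad \theta=(W,v).
\end{equation}
Here $v$ collects the hidden parameters and $h(v)$ is the last hidden layer. Coordinate $0$ of $\phi$ carries the output bias.

\begin{assumption}[Nonnegative features]
\label{ass:nonneg}
$h(v)\in[0,\infty)^m$ for all $v$.
\end{assumption}

This holds for any architecture whose last activation is a ReLU, softplus or sigmoid. The case $m=0$ is the tabular policy. Gradients are those returned by backpropagation.

At iteration $t$ we draw a \emph{batch} of $n$ independent actions $a_{t,1},\dots,a_{t,n}$ from $\pi_t=\pi_{\theta_t}$, and observe rewards $x_{t,1},\dots,x_{t,n}$ with average $\bar x_t$. Write $f_t$ and $\phi_t$ for the current logits and features. The regret is $\Reg_T=\sum_{t\le T}\sum_a\pi_t(a)\Delta(a)$.

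\subsection{Failure of Deep Policies Without a Baseline}

\begin{update}[PG without a baseline]
\label{up:none}
$\theta_{t+1}\gets\theta_t+\frac\eta n\sum_{i}x_{t,i}\nabla\log\pi_{\theta_t}(a_{t,i})$.
\end{update}

For context, we note that the tabular guarantee of \cite{mei24} does not survive depth.

\begin{proposition}
\label{prop:fail}
Let rewards be deterministic and positive. Take a fully connected ReLU network with biases, $L\ge3$ layers and a nonnegative input. Initialize the hidden parameters at positive values and $W$ at zero, so that $\pi_1$ is uniform. For all $\eta>0$, $n\ge1$ and $j\in[K]$, with positive probability Update~\ref{up:none} never samples an action other than $j$.
\end{proposition}

The mechanism combines two known facts. While only $j$ is sampled, the update is gradient descent on a cross-entropy loss, which for $L$-homogeneous networks decays like $1/(t(\log t)^{2-2/L})$ \cite{lyu}. For $L\ge3$ this is summable, which is the ``bad sampling'' situation of \cite{mei22}.

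\subsection{Global Convergence with a Group Baseline}

\begin{update}[PG with a group baseline]
\label{up:group}
For $n\ge2$ and $b_{t,i}=\frac1{n-1}\sum_{k\ne i}x_{t,k}$,
\[
\theta_{t+1}\gets\theta_t+\frac\eta n\sum_i(x_{t,i}-b_{t,i})\nabla\log\pi_{\theta_t}(a_{t,i}).
\]
\end{update}

Both updates are unbiased. In Update~\ref{up:group} the centered rewards sum to zero, so the softmax normalizer cancels and the step equals $\eta\sum_a g_t(a)\nabla f_{\theta_t}(a)$, where
\begin{equation}
\label{eq:g}
g_t(a)=\frac1{n-1}\sum_{i:\,a_{t,i}=a}(x_{t,i}-\bar x_t).
\end{equation}
We analyze a more general process, in which the features move in any way.

\begin{update}[Group baseline with arbitrary features]
\label{up:general}
$W_{t+1}\gets W_t+\frac{\eta}{\nu_t}\,g_t\phi_t^\top$, and $\phi_{t+1}=(1,h_{t+1})$ for any $h_{t+1}\ge0$ chosen on the basis of the past.
\end{update}

Call a batch \emph{informative} if it contains two actions with different means. We consider three regimes.
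\begin{description}
\item[(R1)] Rewards are deterministic, $\nu_t=1$, and the features change only after informative batches.
\item[(R2)] The means are distinct, $\nu_t=\|\phi_t\|_\infty$, and the features change only after informative batches.
\item[(R3)] Rewards are deterministic or the means are distinct, $\nu_t=1$, and $\|h_t\|_\infty\le B$ for a constant $B$.
\end{description}
In each regime $g_t=0$ on uninformative batches, so a gradient step on $v$ leaves the features unchanged there. In particular, \emph{with deterministic rewards, Update~\ref{up:group} is an instance of (R1) for every network satisfying Assumption~\ref{ass:nonneg}}. Regimes (R2) and (R3) allow noise, by normalizing the output step or bounding the features.

The first lemma is the basic property of the baseline. Let $\bar g_t$ be the conditional expectation of $g_t$ given the past and the actions in batch $t$.

\begin{lemma}[Signs]
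\label{lem:sign}
Let $\delta=\Delta_{\min}/(2n(n-1))$. In an informative batch, $\bar g_t(a)\ge\delta$ if $a$ is a best action of the batch, and $\bar g_t(a)\le-\delta$ if $a$ is a worst one.
\end{lemma}

Actions in the middle of a batch can move either way, so a sub-optimal action can gain on an optimal one. Fix a sub-optimal $j$ and define
\begin{equation}
y_t(j)=\frac1{K^*}\sum_{a\in\cA^*}f_t(a)-f_t(j),\qquad
d_t(j)=\frac1{K^*}\sum_{a\in\cA^*}\bar g_t(a)-\bar g_t(j).
\end{equation}
Note that $\pi_t(j)\le e^{-y_t(j)}$. Let $\cT_j$ be the set of times at which the batch is informative and contains $j$ or an optimal action. Let $\cE_j$ be the event that only finitely many batches contain both $j$ and a strictly worse action. Let $\iota_t=0$ in (R1) and (R3). In (R2), let $\iota_t$ be the first index of a largest coordinate of $\phi_t$.

\begin{lemma}[Growth of logit gaps]
\label{lem:gap}
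Almost surely on $\cE_j$, for every $\epsilon\in(0,1)$ there is a finite $C$ such that
\begin{equation}
\label{eq:gap}
y_t(j)\ge(1-\epsilon)\,\eta\sum_{s<t:\ \iota_s=\iota_t}d_s(j)-C\qquad\text{for all }t\in\cT_j.
\end{equation}
Moreover, almost surely on $\cE_j$,
\begin{equation}
\label{eq:sum}
\sum_{t\in\cT_j}e^{-y_t(j)}<\infty .
\end{equation}
\end{lemma}

The difficulty is that an output weight with the wrong sign may be multiplied by an arbitrarily large feature. But that feature also multiplies the correction to the weight. A weight can therefore keep the wrong sign only if its feature vanishes along $\cT_j$, and then it does no harm.

\begin{lemma}[Automatic exploration]
\label{lem:explore}
Almost surely, $\cE_j$ holds for every sub-optimal $j$, there are infinitely many informative batches, and all but finitely many of them contain an optimal action.
\end{lemma}

The idea is an exchange argument. Take a batch in which $j$ loses to another sub-optimal action, and replace $j$ by an optimal action. The new batch is at least $e^{y_t(j)}$ times as likely, and it still belongs to $\cT_j$. By \eqref{eq:sum}, batches of the first kind occur finitely often. This supplies the hypothesis of Lemma~\ref{lem:gap} for the next better action.

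\begin{theorem}[Almost sure global convergence]
\label{thm:main}
Run Update~\ref{up:general} in (R1), (R2) or (R3), with any $n\ge2$, any $\eta>0$ and any initialization. Then, almost surely,
\[
\pi_t(\cA^*)\to1\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\Reg_T}{\log T}\le\frac{\Lambda K^*}{\eta},
\]
where $\Lambda=1$ in (R1) and (R3), and $\Lambda=m+1$ in (R2).
\end{theorem}

In (R1) and (R3) with a unique optimal action, the constant is $1/\eta$, whatever the architecture, initialization, gaps and number of actions. The bound is pathwise and asymptotic, and the initial phase can be very long. With noisy rewards, logarithmic \emph{expected} regret needs a small learning rate even for the tabular gradient bandit \cite{baudry,lattimore}. With deterministic rewards and bounded features, the group baseline needs no such restriction.

\begin{theorem}[Expected regret]
\label{thm:exp}
In (R3) with deterministic rewards, for any $n\ge2$, $\eta>0$ and $W_1$, there is a constant $C$ such that $\E[\Reg_T]\le C\log T$ for all $T\ge2$. The constant does not depend on the rule that moves the features.
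\end{theorem}

Since the argument relies on signs, it also applies to Adam \cite{adam}. For a coordinate with gradients $\gamma_1,\gamma_2,\dots$, Adam starts from $\mu_0=\sigma_0=0$ and sets
\[
\mu_k=\beta_1\mu_{k-1}+(1-\beta_1)\gamma_k,\qquad \sigma_k=\beta_2\sigma_{k-1}+(1-\beta_2)\gamma_k^2 .
\]
It then adds $\eta\hat\mu_k/(\sqrt{\hat\sigma_k}+\epsilon_0)$ to the coordinate, where $\hat\mu_k=\mu_k/(1-\beta_1^k)$ and $\hat\sigma_k=\sigma_k/(1-\beta_2^k)$.

\begin{theorem}[Adam and GRPO advantages]
\label{thm:adam}
Let rewards be deterministic and let Assumption~\ref{ass:nonneg} hold. Discard batches whose rewards are all equal, as in \cite{dapo}. On every other batch, take an Adam step with the gradient estimate of Update~\ref{up:group}, optionally divided by the standard deviation of the batch rewards, as in \cite{shao}. For any initialization, $n\ge2$, $\eta,\epsilon_0>0$ and $\beta_1,\beta_2\in[0,1)$, almost surely $\pi_t(\cA^*)\to1$ and $\Reg_T=O(\log T)$. Here $t$ also counts the discarded batches.
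\end{theorem}

\begin{remark}[Bounded features of either sign]
\label{rem:signed}
Suppose $\|h\|_\infty\le B$ but $h$ may be negative, as after a tanh or a normalization layer without gain. The nonnegative features $\tilde\phi=\big(1,\frac{B+h}{\sqrt2},\frac{B-h}{\sqrt2}\big)$ can represent the initial logits, and satisfy $\tilde\phi^\top\tilde\phi'=1+mB^2+h^\top h'$. So the results for (R3) apply if the output bias has learning rate $\eta(1+mB^2)$.
\end{remark}

\subsection{Finite-horizon MDPs}

Consider an MDP with $K\ge2$ actions, bounded random rewards, and a finite state set $\cS$ divided into $H$ layers. Transitions lead from each layer to the next, and $\rho$ is any distribution on the first layer. We use the usual notation $V^\pi,Q^\pi,V^*,Q^*$. The states share their hidden layers, and each has its own output layer:
\[
\pi_t(\cdot\mid s)=\softmax\big(W_t(s)\phi_t(s)\big),\qquad\phi_t(s)=(1,h(s;v_t)),\qquad h(s;v)\in[0,B]^m .
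\]
We use vine sampling \cite{trpo}, which restarts only from states that the policy has just reached.

\begin{update}[Group baseline in MDPs]
\label{up:mdp}
At iteration $t$, sample a main trajectory from $\rho$ and $\pi_t$. At each state $s$ on it, draw a fresh batch of $n$ actions from $\pi_t(\cdot\mid s)$. Follow each action by an independent rollout of $\pi_t$, and compute $g_t^s$ from the $n$ returns by \eqref{eq:g}. Set $W_{t+1}(s)\gets W_t(s)+\eta\,g_t^s\phi_t(s)^\top$ at these states. Update $v$ by any rule, for example by the corresponding gradient step.
\end{update}

\begin{theorem}[Almost sure global convergence in MDPs]
\label{thm:mdp}
Suppose that $Q^*(s,\cdot)$ has distinct entries for each $s$. Run Update~\ref{up:mdp} with any $n\ge2$, $\eta>0$ and initialization. Then, almost surely,
\[
V^{\pi_t}(\rho)\to V^*(\rho)\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\big(V^*(\rho)-V^{\pi_t}(\rho)\big)\le\frac{|\cS|}\eta .
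\]
\end{theorem}

The MDP result of \cite{mei22} uses exact $Q^{\pi_t}$ and $V^{\pi_t}$ and an initial distribution that covers every state. Theorem~\ref{thm:mdp} needs none of these, although it does not treat the discounted setting.

\section{Understanding Group Baselines in Deep Policy Optimization}
\label{sec:understand}

\subsection{Variance Does Not Explain Convergence}

For NPG, the variance is unbounded with or without a baseline \cite{mei22}. In our setting the estimator that fails can even have the smaller variance everywhere.

\begin{proposition}
\label{prop:var}
Let rewards be deterministic, distinct and in $(0,1]$. At every $\theta$, the covariance of Update~\ref{up:none} with batch size $n\ge2K/\Delta_{\min}^2$ is at most that of Update~\ref{up:group} with batch size $2$, in the positive semidefinite order.
\end{proposition}

The two updates have the same mean. On the network of Proposition~\ref{prop:fail}, the first fails with positive probability and the second converges almost surely.

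\subsection{Low Aggressiveness Is Not Enough}

If a single action is sampled forever, Update~\ref{up:group} never moves. Its committal rate, in the sense of \cite{mei21,mei22}, is therefore zero for every parameterization. For networks this alone does not give convergence, because a change of features can reverse what the output layer has learned.

\begin{example}[Assumption~\ref{ass:nonneg} cannot be dropped]
Let $K=n=2$ with deterministic rewards $r(1)>r(2)$, and run Update~\ref{up:group} with $h(v)=v_1v_2v_3$. Write $f(1)-f(2)=b+uv_1v_2v_3$ and $c=\eta(r(1)-r(2))/2$. Start from $v_1=v_2=v_3=w$ and $u=-\sqrt2\,w$, with $\sqrt2\,cw^2\ge3$. An informative batch preserves this form, replaces $w$ by $w(1-\sqrt2\,cw^2)$, and adds $2c$ to $b$. So $|w|$ at least doubles each time. The policy is constant between such batches, so almost surely there are infinitely many. Hence $f(1)-f(2)=b-\sqrt2\,w^4\to-\infty$, and the policy converges to the worse action.
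\end{example}

Convergence thus has two sources. The baseline makes each update a correctly signed comparison of the best and worst sampled actions. Nonnegativity gives $\phi_s^\top\phi_t\ge1$, so each comparison keeps its sign under all later features.

\subsection{Why the Other Restrictions Appear}

\begin{example}[Noise requires some normalization]
Let $K=n=2$ and $W_1=0$. Action $1$ pays $2$ with probability $2/3$ and $0$ otherwise. Action $2$ pays $1$. Run Update~\ref{up:general} with $\nu_t=1$ and one feature, equal to $3^k$ after $k$ informative batches. Let $\xi_0,\xi_1,\ldots\in\{\pm1\}$ be the observed reward differences. After $k+1$ informative batches, $f(1)-f(2)=\eta\sum_{l\le k}\xi_l(1+3^{l+k+1})$, and the last term dominates. So $\liminf_t\pi_t(1)=0$ almost surely.
\end{example}

\begin{example}[States cannot in general share an output layer]
\label{ex:shared}
Let $H=1$ and $K=n=2$, with two equally likely states. In state $i$, action $i$ pays $1$ and the other pays $0$. The states have fixed features $(1,1)$ and $(1,5)$ and share one matrix $W$, initially zero. The features are linearly independent, so every pair of logit vectors is representable. After $k$ informative batches in state $1$ and none in state $2$, action $1$ leads by $2\eta k$ in state $1$ and by $6\eta k$ in state $2$. The next informative batch comes from state $2$ with probability at most $\min\{1/2,4e^{-4\eta k}\}$. This is summable, so with positive probability state $2$ is never updated and converges to the wrong action.
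\end{example}

\section{Conclusion}
\label{sec:conclusion}

A baseline estimated from as few as two samples gives on-policy PG enough exploration to converge globally, for networks of any depth and width and at any constant learning rate. This answers the question of \cite{mei22} about estimated baselines for the group baseline, and carries their automatic exploration from tables to neural policies.

Several questions remain. \emph{First}, our results show that feature learning cannot prevent convergence. They do not show that it helps, and they give no useful bound on the initial phase. \emph{Second}, by Example~\ref{ex:shared}, output layers shared across states need a further condition on the features. \emph{Finally}, discounted MDPs and tied means under noise remain open.

\appendix

\section{Proofs for One-state MDPs}
\label{app:one}

The only external result we use is the martingale strong law, stated in Appendix~\ref{app:support}. Constants in $O(\cdot)$, and the meaning of ``large $t$'', may depend on the sample path.

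\paragraph{A slightly more general model.}
For later use in MDPs, we allow skipped iterations and drifting means. Let $(\cF_t)$ be a filtration to which $W_t$, $\phi_t$, an indicator $\chi_t\in\{0,1\}$ and a vector $r_t\in\R^K$ are adapted. Write $\PP_t=\PP(\cdot\mid\cF_t)$.

If $\chi_t=0$, the batch is empty and $g_t=0$. If $\chi_t=1$, the actions are drawn independently from $\pi_t$ given $\cF_t$. Let $\cG_t$ be generated by $\cF_t$ and these actions. The rewards are uniformly bounded and satisfy $\E[x_{t,i}\mid\cG_t]=r_t(a_{t,i})$. Actions and rewards are $\cF_{t+1}$-measurable, and $\bar g_t=\E[g_t\mid\cG_t]$.

Optimality, gaps, informativeness and the three regimes still refer to the fixed vector $r$. Define $\Reg_T=\sum_{t\le T}\chi_t\sum_a\pi_t(a)\Delta(a)$ and
\[
\Omega_0=\Big\{\sum_t\chi_t=\infty,\ \text{and } r_t(a)\to r(a)\text{ for each $a$ that appears in infinitely many batches}\Big\}.
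\]
We prove Lemmas~\ref{lem:sign}--\ref{lem:explore} and Theorem~\ref{thm:main} almost surely on $\Omega_0$, with Lemma~\ref{lem:sign} holding for large $t$. The main text is the case $\chi_t\equiv1$, $r_t\equiv r$.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
If $a$ appears $k\ge1$ times in the batch, then
\[
\bar g_t(a)=\frac k{n-1}\Big(r_t(a)-\frac1n\sum_i r_t(a_{t,i})\Big).
\]
With $r$ in place of $r_t$, the bracket is at least $\Delta_{\min}/n$ for a best action and at most $-\Delta_{\min}/n$ for a worst one. On $\Omega_0$, for large $t$, every sampled action has $|r_t(a)-r(a)|\le\Delta_{\min}/(4n)$. This changes the bracket by at most $\Delta_{\min}/(2n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Both claims are trivial if $\cT_j$ is finite, so suppose it is infinite. Let $\psi_t=\phi_t/\nu_t$. In every regime, $\psi_t\ge0$, $\psi_t(\iota_t)=1$ and $\nu_t\ge1$. Define
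\[
X_t=\frac1{K^*}\sum_{a\in\cA^*}W_t(a,\cdot)-W_t(j,\cdot),\qquad
D_t=\frac1{K^*}\sum_{a\in\cA^*}g_t(a)-g_t(j).
\]
Then $y_t(j)=\nu_tX_t^\top\psi_t$ and $X_{t+1}=X_t+\eta D_t\psi_t$. The variables $D_t$ are uniformly bounded, vanish for $t\notin\cT_j$, and satisfy $\E[D_t\mid\cG_t]=d_t(j)$.

On $\cE_j$, for large $t$, action $j$ is either absent from the batch or a worst action in it. An optimal action is either absent or a best one. So Lemma~\ref{lem:sign} gives
\begin{equation}
\label{eq:drift}
d_t(j)\ge\delta/K^*\qquad\text{for large }t\in\cT_j .
\end{equation}

For each coordinate $i\in\{0,\dots,m\}$, write $X_t(i)=X_1(i)+\eta P_t(i)+\eta M_t(i)$, and define a clock $S_t(i)$, by
\[
P_t(i)=\sum_{s<t}d_s(j)\psi_s(i),\qquad
M_t(i)=\sum_{s<t}(D_s-d_s(j))\psi_s(i),\qquad
S_t(i)=\sum_{s<t,\ s\in\cT_j}\psi_s(i).
\]
With deterministic rewards, $M_t(i)=0$. Otherwise we are in (R2) or (R3), and $\psi_t$ is uniformly bounded. Then $M_t(i)$ is a $(\cG_t)$-martingale with bounded increments, whose predictable quadratic variation is at most a constant times $S_t(i)$. By Lemma~\ref{lem:slln}(a), each coordinate is of one of two types.

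\emph{Type 1: $S_\infty(i)<\infty$.} Both $P_t(i)$ and $M_t(i)$ converge, so $X_t(i)$ is bounded. Also $\psi_t(i)\to0$ along $\cT_j$. Hence $X_t(i)\psi_t(i)\to0$ along $\cT_j$.

\emph{Type 2: $S_\infty(i)=\infty$.} By \eqref{eq:drift}, $P_t(i)\ge(\delta/K^*)S_t(i)-O(1)$, while $M_t(i)=o(S_t(i))$. Hence $X_t(i)=(1+o(1))\eta P_t(i)\to\infty$.

Since $\psi_t(\iota_t)=1$, the coordinate $\iota_t$ is of type 2 for large $t\in\cT_j$. For such $t$,
\[
X_t^\top\psi_t\ge X_t(\iota_t)-1\ge(1-\epsilon)\eta P_t(\iota_t)-1\ge0 .
\]
As $\nu_t\ge1$, the same lower bound holds for $y_t(j)$. Only finitely many $d_s(j)$ are negative, so $P_t(\iota_t)\ge\sum_{s<t:\,\iota_s=\iota_t}d_s(j)-O(1)$. Enlarging $C$ to cover the finitely many remaining times gives \eqref{eq:gap}.

Take $\epsilon=1/2$. At the $k$-th time $t\in\cT_j$ with $\iota_t=i$, \eqref{eq:gap} and \eqref{eq:drift} give $y_t(j)\ge\eta\delta k/(2K^*)-O(1)$. Summing $e^{-y_t(j)}$ over $k$ and $i$ proves \eqref{eq:sum}.
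\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
\textbf{First part: exchange.}
For a sub-optimal $j$, let $U_t(j)$ be the event that batch $t$ contains $j$ and a strictly better sub-optimal action. Then $U_t(j)\subseteq\{t\in\cT_j\}$. We claim that
\begin{equation}
\label{eq:swap}
\PP_t(U_t(j))\le z_t(j)\,\PP_t(t\in\cT_j),\qquad\text{where }z_t(j)=\min\{1,ne^{-y_t(j)}\}.
\end{equation}
Let $a^+$ be a most probable optimal action under $\pi_t$, so that $\pi_t(j)\le e^{-y_t(j)}\pi_t(a^+)$. Map each ordered batch in $U_t(j)$ to the batch in which the first occurrence of $j$ is replaced by $a^+$. The image contains an optimal and a sub-optimal action, so it lies in $\{t\in\cT_j\}$. The original batch has at most $e^{-y_t(j)}$ times the probability of its image, and each image has at most $n$ preimages. Together with the inclusion, this proves \eqref{eq:swap}.

On $\cE_j$, \eqref{eq:sum} gives $\sum_tz_t(j)\I\{t\in\cT_j\}<\infty$. Since $z_t(j)$ is $\cF_t$-measurable, Lemma~\ref{lem:slln}(b) gives $\sum_tz_t(j)\PP_t(t\in\cT_j)<\infty$. By \eqref{eq:swap} and Lemma~\ref{lem:slln}(b) again, $U_t(j)$ occurs finitely often, almost surely on $\cE_j$.

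\textbf{Second part: induction.}
We go through the sub-optimal actions in order of increasing mean. If $j$ has the smallest mean, $\cE_j$ holds trivially. In general, a batch that contains a sub-optimal $j$ and a strictly worse $j'$ lies in $U_t(j')$. By the induction hypothesis and the first part, this happens finitely often. So every $\cE_j$ holds, and every $U_t(j)$ occurs finitely often. An informative batch without an optimal action lies in some $U_t(j)$, so there are finitely many such batches.

\textbf{Third part: infinitely many updates.}
Suppose there are finitely many informative batches. Then $W_t$ is eventually constant, and $\phi_t$ is eventually constant or bounded. So $c=\inf_{t,a}\pi_t(a)>0$, and batch $t$ is informative with conditional probability at least $c^2\chi_t$. These probabilities are not summable on $\Omega_0$. By Lemma~\ref{lem:slln}(b), this case has probability zero.
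\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{First part: convergence.}
Fix a sub-optimal $j$. By Lemma~\ref{lem:explore}, $\cE_j$ holds, there are infinitely many informative times, and all but finitely many lie in $\cT_j$. By \eqref{eq:sum}, $\pi_t(j)\to0$ along informative times. In (R1) and (R2), $\pi_t$ equals the policy at the first informative time $t'\ge t$, so $\pi_t(j)\to0$.

In (R3), the proof of Lemma~\ref{lem:gap} shows that each $X_t(i)$ is bounded below. Coordinate $0$ is of type 2, so $X_t(0)\to\infty$. The features are nonnegative and bounded, so $y_t(j)\to\infty$ along all $t$. Thus $\pi_t(\cA^*)\to1$ in every regime.

\textbf{Second part: regret.}
Fix $\epsilon\in(0,1)$, and let $\gamma_s=\frac1{K^*}\sum_{a\in\cA^*}\bar g_s(a)$. It vanishes on uninformative batches. For large $s$, we have $0\le\gamma_s\le d_s(j)$ for every sub-optimal $j$. We bound $\sum_{s\le T}\gamma_s$ from both sides.

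The probability that batch $t$ contains an action with $\pi_t(a)<t^{-1-\epsilon}$ is at most $nKt^{-1-\epsilon}$, so this happens finitely often. Every informative batch contains a sub-optimal action $j$. At a large informative time $t$, this action therefore satisfies
\begin{equation}
\label{eq:seen}
y_t(j)\le-\log\pi_t(j)\le(1+\epsilon)\log t .
\end{equation}
For each of the $\Lambda$ possible values $i$ of $\iota_t$, apply \eqref{eq:gap} and \eqref{eq:seen} at the last informative time $t\le T$ with $\iota_t=i$, if there is one. This gives $(1-\epsilon)\eta\sum_{s\le T:\,\iota_s=i}\gamma_s\le(1+\epsilon)\log T+O(1)$. Summing over $i$,
\begin{equation}
\label{eq:upper}
\sum_{s\le T}\gamma_s\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\Lambda\log T}\eta+O(1).
\end{equation}

Let $G_s(j)$ be the event that batch $s$ consists of one copy of $j$ and $n-1$ optimal actions. These events are disjoint for different sub-optimal $j$. Since $\sum_a\bar g_s(a)=0$, on $G_s(j)$ we have
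\[
\gamma_s=-\frac{\bar g_s(j)}{K^*}=\frac{\Delta(j)+o(1)}{nK^*}.
\]
Also $\PP_s(G_s(j))=\chi_s\,n\,\pi_s(j)\,\pi_s(\cA^*)^{n-1}$, and $\pi_s(\cA^*)\to1$. By Lemma~\ref{lem:slln}(b),
\[
\sum_{s\le T}\gamma_s\ge(1-\epsilon)\frac{\Reg_T}{K^*}-O(1).
\]
Combine this with \eqref{eq:upper} and let $\epsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Here $\chi_t\equiv1$. The positive constants $c,C$ are deterministic, depend only on $r,n,\eta,m,B,W_1$, and may change between lines. Let $N_t$ be the number of informative batches before time $t$, let $N_t(j)=|\cT_j\cap[1,t)|$, and let $\ell_t=1-\pi_t(\cA^*)$. With sums over sub-optimal actions, define
\[
U(j)=\sum_t\I\{U_t(j)\},\qquad J_j=\sum_{j':\,r(j')<r(j)}U(j'),\qquad J=\sum_jU(j).
\]

\textbf{First part: $J$ has all exponential moments.}
In the notation of Lemma~\ref{lem:gap},
\[
y_t(j)=X_1^\top\phi_t+\eta\sum_{s<t}D_s\,\phi_s^\top\phi_t,\qquad 1\le\phi_s^\top\phi_t\le1+mB^2 .
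\]
We have $D_s\ge\delta/K^*$ at all times in $\cT_j$ except at most $J_j$. Hence
\begin{equation}
\label{eq:linear}
y_t(j)\ge cN_t(j)-C(1+J_j)\qquad\text{for all }t .
\end{equation}
It follows that $Z(j)=\sum_{t\in\cT_j}z_t(j)$ is at most $C(1+J_j)$.

Fix $\lambda>0$ and put $\alpha=e^{2\lambda}-1$. Write $p=\PP_t(t\in\cT_j)$ and $z=z_t(j)$. By \eqref{eq:swap},
\[
\E\big[\exp\big(2\lambda\I\{U_t(j)\}-\alpha z\I\{t\in\cT_j\}\big)\,\big|\,\cF_t\big]\le1-p+p\,e^{-\alpha z}(1+\alpha z)\le1 .
\]
The products of these factors form a supermartingale, so Fatou's lemma gives $\E e^{2\lambda U(j)-\alpha Z(j)}\le1$. By Cauchy--Schwarz,
\[
\E e^{\lambda U(j)}\le\big(\E e^{\alpha Z(j)}\big)^{1/2}\le\big(\E e^{\alpha C(1+J_j)}\big)^{1/2}.
\]
For a worst action, $J_j=0$. Induction on the mean and H\"older's inequality now give $\E e^{\lambda J}<\infty$ for every $\lambda$, with a bound that does not depend on the feature rule.

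\textbf{Second part: regret.}
We have $N_t(j)\ge N_t-J$ and $J_j\le J$. So \eqref{eq:linear} gives $\ell_t\le\frac12e^{-c(N_t-\bar N)}$ for $\bar N=C(1+J)$. Since $\Reg_T\le2R_{\max}\sum_{t\le T}\ell_t$, it suffices to bound this sum. We split it into three parts.

Times with $\ell_t\le1/T$ contribute at most $1$.

If $1/T<\ell_t\le1/2$, the batch is informative with conditional probability at least $\ell_t(1-\ell_t)\ge\ell_t/2$. So the expected contribution of these times is at most twice the expected number of informative times with $\ell_t>1/T$. That number is at most $\bar N+1+(\log T)/c$.

If $\ell_t>1/2$, then $N_t<\bar N$. While $N_t=k$, all logits are bounded by $C(1+k)$, so a batch is informative with conditional probability at least $e^{-C(1+k)}$. The time $w_k$ spent with $N_t=k$ thus satisfies $\E w_k^2\le2e^{2C(1+k)}$. These times contribute at most
\[
\sum_k\E\big[w_k\I\{\bar N>k\}\big]\le\sum_k\sqrt2\,e^{C(1+k)}\,\PP(\bar N>k)^{1/2},
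\]
which is finite by the first part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
On informative batches, the standard deviation takes finitely many positive values. So after the optional division, $g_t$ is still bounded and satisfies Lemma~\ref{lem:sign} for some $\delta>0$. We first show that on $\cE_j$ there is a $c>0$ with
\begin{equation}
\label{eq:adam}
y_t(j)\ge cN_t(j)-O(1)\qquad\text{for }t\in\cT_j ,
\end{equation}
where $N_t(j)=|\cT_j\cap[1,t)|$. We may assume that $\cT_j$ is infinite.

Let $\omega$ be an entry of an optimal row of $W$, or the negative of an entry of row $j$. On $\cE_j$, its gradients satisfy $\gamma_k\ge0$ for all steps $k$ after some $k_0$. Then $\mu_k\ge(1-\beta_1)\gamma_k-|\mu_{k_0}|\beta_1^{k-k_0}$. So step $k$ increases $\omega$ by at least
\[
\eta(1-\beta_1)u_k-O(\beta_1^{k-k_0}),\qquad\text{where }u_k=\frac{\gamma_k}{\sqrt{\hat\sigma_k}+\epsilon_0}\ge0 .
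\]
Thus $\omega$ is bounded below, and either $\omega\to\infty$ or $u_k\to0$. In the second case, $\gamma_k^2\le2u_k^2(\hat\sigma_k+\epsilon_0^2)=o(\sigma_k+1)$. Hence $(1-o(1))\sigma_k\le\beta_2\sigma_{k-1}+o(1)$. So $\sigma_k$ is bounded, and $\gamma_k\to0$.

Apply this to the entries that make up $X_t(i)$. It shows that $X_t(i)$ is bounded below, and that either $X_t(i)\to\infty$ or $D_t\phi_t(i)\to0$. Since $D_t\ge\delta/K^*$ for large $t\in\cT_j$, the second alternative gives $\phi_t(i)\to0$ along $\cT_j$. Therefore $y_t(j)\ge X_t(0)-O(1)$ on $\cT_j$. The bias entries have bounded gradients, so for them $\hat\sigma_k$ is bounded and $u_k$ is at least a positive constant times $\gamma_k$. This gives $X_t(0)\ge cN_t(j)-O(1)$, and proves \eqref{eq:adam}.

Now \eqref{eq:adam} implies \eqref{eq:sum}. The proof of Lemma~\ref{lem:explore} and the convergence proof for (R1) use only \eqref{eq:sum} and the fact that uninformative batches leave the policy unchanged. So both apply, and $\pi_t(\cA^*)\to1$.

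All but finitely many informative times lie in every $\cT_j$. By \eqref{eq:seen} and \eqref{eq:adam}, there are $O(\log T)$ informative batches up to time $T$. For large $t$, a batch is informative with conditional probability at least $(1-\pi_t(\cA^*))/2$. Lemma~\ref{lem:slln}(b) gives $\Reg_T=O(\log T)$.
\end{proof}

\section{Proofs for Finite-horizon MDPs}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Fix a state $s$. Let $\chi_t(s)$ indicate that the main trajectory of iteration $t$ visits $s$. Let $\cF_t$ contain all earlier iterations and this trajectory. The batches at $s$ follow the model of Appendix~\ref{app:one} in (R3), with $r_t=Q^{\pi_t}(s,\cdot)$, $r=Q^*(s,\cdot)$ and $K^*=1$. Write $\Omega_0(s)$ for the corresponding event.

\textbf{First part: convergence.}
We prove the following by backward induction on the layer: almost surely, if $s$ is visited infinitely often, then $\Omega_0(s)$ holds and $V^{\pi_t}(s)\to V^*(s)$.

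Suppose $a$ appears in infinitely many batches at $s$. By Lemma~\ref{lem:slln}(b), $\sum_t\chi_t(s)\pi_t(a\mid s)=\infty$. Let $s'$ have transition probability $P(s'\mid s,a)>0$. Given the past and the main trajectory up to its state in the layer of $s$, the trajectory visits $s'$ with probability at least $\chi_t(s)\pi_t(a\mid s)P(s'\mid s,a)$. By Lemma~\ref{lem:slln}(b), $s'$ is visited infinitely often. The induction hypothesis gives $V^{\pi_t}(s')\to V^*(s')$ for all such $s'$, and so $Q^{\pi_t}(s,a)\to Q^*(s,a)$. In the last layer this holds trivially. Hence $\Omega_0(s)$ holds.

Theorem~\ref{thm:main}, in the form proved in Appendix~\ref{app:one}, gives $\pi_t(a^*\mid s)\to1$ for the optimal action $a^*$ at $s$. So $a^*$ appears in infinitely many batches, and $Q^{\pi_t}(s,a^*)\to V^*(s)$ by the previous paragraph. Therefore $V^{\pi_t}(s)\to V^*(s)$, which completes the induction. Every state in the support of $\rho$ is visited infinitely often, so $V^{\pi_t}(\rho)\to V^*(\rho)$.

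\textbf{Second part: regret.}
Let $\Gamma_t(s)=\sum_a\pi_t(a\mid s)(V^*(s)-Q^*(s,a))$, and let $q_t(s)$ be the probability that $\pi_t$ visits $s$ from $\rho$. Telescoping $V^*$ along a trajectory gives
\[
V^*(\rho)-V^{\pi_t}(\rho)=\sum_sq_t(s)\Gamma_t(s).
\]
For each $s$, we have $\sum_{t\le T}\chi_t(s)\Gamma_t(s)\le(1+o(1))\log T/\eta$. This follows from Theorem~\ref{thm:main} if $s$ is visited infinitely often, and is trivial otherwise. Given the earlier iterations, the bounded variable $\chi_t(s)\Gamma_t(s)$ has mean $q_t(s)\Gamma_t(s)$. By Lemma~\ref{lem:slln}(b), the same bound holds for $\sum_{t\le T}q_t(s)\Gamma_t(s)$. Summing over $s$ finishes the proof.
\end{proof}

\section{Proofs for Understanding Group Baselines}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Follow the deterministic path on which every sampled action is $j$. Put $\ell_t=1-\pi_t(j)$ and $c=\eta\,r(j)$. By symmetry, the rows $W(a,\cdot)$ with $a\ne j$ stay equal. Let $u=W(j,\cdot)-W(a,\cdot)$ and $y=u^\top\phi$. Each step adds $c\ell_t\nabla_vy$ to $v$ and $c\ell_t\frac K{K-1}\phi$ to $u$.

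As long as $u\ge0$ and $v>0$, all ReLUs are active, and $y$ is a polynomial in $(u,v)$ with nonnegative coefficients. By induction, no coordinate of $(u,v)$ ever decreases. The polynomial contains a monomial $w_1\cdots w_L$, formed by a first-layer bias, one weight from each further hidden layer, and one entry of $u$. Let $\kappa_t$ be the smallest of these factors, which is positive for $t\ge2$. Then
\[
\kappa_{t+1}\ge\kappa_t(1+s_t),\qquad s_t=c\,\ell_t\kappa_t^{L-2},\qquad \ell_t\le Ke^{-\kappa_t^L}.
\]
The last inequality shows that $s_t\le\bar s$ for a constant $\bar s$. Since $L\ge3$,
\[
\kappa_t^{2-L}-\kappa_{t+1}^{2-L}\ge\kappa_t^{2-L}\frac{s_t}{1+s_t}\ge\frac{c\,\ell_t}{1+\bar s}.
\]
Summing over $t\ge2$ gives $\sum_t\ell_t<\infty$. Each $\ell_t$ is less than $1$, so the path has probability $\prod_t(1-\ell_t)^n>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
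Both steps equal $\eta$ times the transposed Jacobian of $f_\theta$ applied to a random vector in $\R^K$. It suffices to compare the covariances of these vectors. Let $\Sigma=\mathrm{diag}(\pi)-\pi\pi^\top$, and let $e_a$ be the standard basis vectors.

For Update~\ref{up:none}, the vector is $\frac1n\sum_ir(a_i)(e_{a_i}-\pi)$. Since $r\le1$, its covariance is at most $\Sigma/n$.

For Update~\ref{up:group} with two samples $a,a'$, the vector is $g=\frac12(r(a)-r(a'))(e_a-e_{a'})$. Hence $\E[gg^\top]\succeq\frac12\Delta_{\min}^2\Sigma$. Moreover, $g=0$ with probability $\sum_a\pi(a)^2\ge1/K$. By Cauchy--Schwarz, $(\E[w^\top g])^2\le(1-1/K)\,\E[(w^\top g)^2]$ for every $w$. So the covariance of $g$ is at least $\Delta_{\min}^2\Sigma/(2K)\succeq\Sigma/n$.
\end{proof}

\section{Supporting Results}
\label{app:support}

The martingale strong law \cite[Sections 12.13--12.14]{pwm} states the following. Let $M_t$ be a square-integrable martingale with predictable quadratic variation $\langle M\rangle_t$. Almost surely, $M_t$ converges on $\{\langle M\rangle_\infty<\infty\}$, and $M_t/\langle M\rangle_t\to0$ on the complement.

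\begin{lemma}
\label{lem:slln}
The following hold almost surely.
\begin{enumerate}
\item[(a)] Suppose $\langle M\rangle_t\le CS_t$ for a constant $C$ and a nondecreasing process $S_t$. Then $M_t$ converges on $\{S_\infty<\infty\}$, and $M_t=o(S_t)$ on $\{S_\infty=\infty\}$.
\item[(b)] Let $Y_t\in[0,C]$ be $\cF_{t+1}$-measurable. Then $\sum_tY_t$ and $\sum_t\E[Y_t\mid\cF_t]$ are either both finite or both infinite. In the second case, the ratio of their partial sums tends to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows directly from the strong law. For (b), apply (a) to $M_t=\sum_{s<t}(Y_s-\E[Y_s\mid\cF_s])$ and $S_t=\sum_{s<t}\E[Y_s\mid\cF_s]$, using $\mathrm{Var}(Y_s\mid\cF_s)\le C\,\E[Y_s\mid\cF_s]$.
\end{proof}

\end{document}
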